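# Fully Connected Linear Networks Need Nearly Linear Depth to Winnow

Claude

*Autonomous unpublished manuscript*

## Abstract

Winnow learns one out of $n$ Boolean variables with $O(\log n)$ mistakes, and so does gradient descent on a sparse two-layer linear network. We show that fully connected linear networks cannot match this unless their depth is almost $n$. For every depth $L$, all widths, every initialization and all learning rates, an adversary that sees the weights can force online gradient descent to make $\Omega((n/L)^{1/8}/\log n)$ mistakes on examples labeled by a single variable. The bound holds for any loss used in training. It extends to skip connections, momentum, weight decay, Shampoo and Muon, with one gradient evaluation per example. To our knowledge, lower bounds for arbitrary initializations were previously known only for one and two layers.

Conversely, a suitably initialized fully connected linear network of depth $L\ge5$ makes $O((1+n/L)^2\log^2 n)$ mistakes, and depth $4n+1$ gives $O(\log n)$. A polylogarithmic mistake bound is therefore achievable exactly when the depth is at least $n/\mathrm{polylog}\, n$.

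## 1. Introduction

The Winnow algorithm (Littlestone, 1988) pays only logarithmically for irrelevant variables. Amid and Warmuth (2020) obtained the same worst-case guarantee with gradient descent (GD), using a linear network that joins each input to the output by its own chain of two edges. In their experiments the advantage disappeared once the missing edges were added. This raises a basic question: is the sparse wiring necessary, or could depth, width and a good initialization replace it?

We answer this question for linear networks under the criterion used in that paper, worst-case online performance. Consider sequences in $\{\pm1\}^n$ that are labeled by a single variable. Let $\mathcal M(n,L)$ be the best mistake bound of online GD on a fully connected linear network of depth $L$, optimized over widths, initializations, losses and learning rates. We prove that for $L\ge5$,

$$\left\lfloor\frac{(n/L)^{1/8}}{600\ln n}\right\rfloor\;\le\;\mathcal M(n,L)\;\le\;O\big((1+n/L)^2\log^2 n\big).$$

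The left inequality, which holds for all $L\ge 1$, is the main result. It assumes no symmetry of the initialization and no bound on the size or precision of the weights.

The proof compares the number of data-dependent multiplications that the two kinds of network can perform. Winnow performs $n$ of them in every trial. A dense layer, however wide, deviates from its initialization only through its inner products with earlier forward and backward vectors. During $T$ trials the weight vector is therefore a *linear* function of the past instances, with coefficients that are polynomials in $O(LT^2)$ scalars. We let the learner choose these scalars freely and show that, when $n/L$ is large, they are too few to separate the surviving variables from noise.

**Previous work.** Linear lower bounds for a single neuron are due to Kivinen et al. (1997), and Warmuth and Vishwanathan (2005) extended them to kernel methods. They use the rows of a Hadamard matrix as instances. Derezinski and Warmuth (2014) conjectured a similar bound for all networks trained with GD. Amid and Warmuth (2020) gave the sparse network as a counterexample and asked for a lower bound for two dense layers with any initialization.

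The closest work is by Warmuth et al. (2021), who give two techniques. The first applies to any network with a dense input layer but needs a rotation invariant initialization; see also Ng (2004), Warmuth et al. (2024) and Ghosh et al. (2026). The second allows any initialization and bounds the rank of the learned weight vectors. It gives a linear lower bound for two layers, and the authors point out that it does not extend easily to three. Our bound covers all depths. Its exponent is smaller than theirs, and it uses adaptively chosen instances. Some restriction on the architecture is unavoidable, since specially designed nonlinear networks can simulate general learning algorithms (Abbe and Sandon, 2020; Abbe et al., 2021).

Several of our tools are borrowed. The expansion of a trained layer in past forward and backward vectors is its well-known dual form (see Irie et al., 2022). Counting sign patterns of polynomials (Warren, 1968) to limit real parameters goes back to Alon et al. (1985) and Goldberg and Jerrum (1995). Appendix A uses ridge leverage scores (Alaoui and Mahoney, 2015). The upper bound uses the familiar trade between weight scales and learning rates (e.g. Yang and Hu, 2021).

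**Outline.** Section 2 defines the networks and updates and derives the polynomial form of the weights. Section 3 proves the lower bound from a lemma about polynomial families of matrices, which is proved in Appendix A. Section 4 gives the upper bound, and Section 5 lists open problems.

**Notation.** Superscripts index trials. We write $\|\cdot\|$ for the Euclidean or operator norm and $d_H$ for the Hamming distance.

## 2. Dense Blocks and Span Updates

A *linear network with $L$ dense blocks* computes

$$h_0=(1,x),\qquad f_l=\sum_{j<l}F_{lj}h_j,\qquad h_l=W_lf_l\quad(1\le l\le L),\qquad \hat y=\sum_{j\le L}F_{L+1,j}h_j .$$

The matrices $F_{lj}$ are fixed and arbitrary. The matrices $W_l$ are trained, and they may have any dimensions.

A fully connected network of depth $L$ has $L$ blocks, with or without biases and skip connections. A linear network on any acyclic graph without shared weights has at most one block per non-input node. The sparse network of Amid and Warmuth (2020) can be written with $2n$ scalar blocks.

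Backpropagation computes the vectors

$$b_j=F_{L+1,j}^\top+\sum_{j<l\le L}F_{lj}^\top W_l^\top b_l\qquad(j=L,\dots,0),$$

which do not depend on $x$. Writing $b_0=(w_0,w)$, we have $\hat y=w_0+w\cdot x$ and $\nabla_{W_l}\hat y=b_lf_l^\top$.

Let $f_l^t$ and $b_l^t$ be these vectors in trial $t$. We call a training method a *span update* if its weights always have the form

$$W_l^t=\gamma_l^t\,W_l^1+\sum_{i,j<t}c^t_{lij}\;b_l^i\,(f_l^j)^\top. \tag{1}$$

The real coefficients $\gamma_l^t$ and $c^t_{lij}$ may depend on the past in any way.

Online GD on any loss of $(y,\hat y)$ is a span update, even with adaptive learning rates for each layer, momentum and weight decay. So are Shampoo (Gupta et al., 2018) and Muon (Jordan et al., 2024), whose steps keep their columns in the span of the $b_l^i$ and their rows in the span of the $f_l^j$. Entrywise preconditioners such as Adam are not span updates in general.

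**Lemma 1 (Polynomial form of the weights)** *Fix a network with $L$ dense blocks, its initialization and a horizon $T$. There is an $n\times(nT+1)$ matrix $M(\kappa)$, whose entries are polynomials of degree at most $2LT+2$ in $k=LT^2+2T$ real variables, with the following property. Run any span update on instances $x^s=\sigma^s\xi^s$, where $\sigma^s\in\{\pm1\}$. Then for each $t\le T$ there is a $\kappa$ such that*

$$w^t=M(\kappa)\,(1,\xi^1,\dots,\xi^T)$$

*for all values of $\xi^t,\dots,\xi^T$.*

**Proof** By (1), there are scalars $\alpha_{lti}$ and $\alpha'_{ltj}$ with

$$W_l^tf_l^t=\gamma_l^tW_l^1f_l^t+\sum_{i<t}\alpha_{lti}\,b_l^i,\qquad (W_l^t)^\top b_l^t=\gamma_l^t(W_l^1)^\top b_l^t+\sum_{j<t}\alpha'_{ltj}\,f_l^j .$$

Regard all $\gamma,\alpha,\alpha'$ as indeterminates. There are $\sum_{t\le T}L(2t-1)=LT^2$ of them.

Substitute the two identities into the backward and forward recursions. By induction, every $b_l^t$ and $f_l^t$ is a linear function of $(1,x^1,\dots,x^T)$ whose coefficients are fixed polynomials in the indeterminates. Each of the $2L$ substitutions in a trial raises the degree by at most one. The backward vectors of trial $t$, and hence $w^t$, involve only $x^1,\dots,x^{t-1}$.

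Add the $T$ signs $\sigma^s$ as further variables. This gives $w^t=M_t(\kappa)(1,\xi^1,\dots,\xi^T)$, with zero columns for $\xi^t,\dots,\xi^T$. Finally put $M=\sum_t\pi_tM_t$ with $T$ more variables $\pi_t$. ■

## 3. The Lower Bound

The network predicts $+1$ if $\hat y\ge\theta$ and $-1$ otherwise, where $\theta$ is any threshold.

**Theorem 2 (Lower bound for any initialization)** *Let a linear network with $L$ dense blocks and $n\ge2$ inputs be trained by a span update from an arbitrary initialization. Suppose*

$$T\le\frac{(n/L)^{1/8}}{600\ln n}.$$

*Then an adversary that sees the current weights can choose $T$ examples $(x^t,y^t)\in\{\pm1\}^n\times\{\pm1\}$ such that all $T$ predictions are wrong, although $y^t=x^t_i$ for some fixed $i$ and all $t$.*

For a deterministic learner, the adversary's examples form one fixed sequence.

The adversary plants $m$ candidate variables, recorded with their signs in a sparse vector $v$, and fills the other coordinates with noise $g$. The next lemma says that every available weight vector can be defeated by a small modification of $v$.

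**Lemma 3 (One choice defeats all parameters)** *Let $S,m,n,N,k$ be positive integers with*

$$n=S^4m,\qquad S\ge500\ln n,\qquad n\le N\le nS,\qquad 12(k+2)S^2\ln n\le m,\qquad S\ge 2 .$$

*Let $M(\kappa)$ be an $n\times N$ matrix of polynomials of degree less than $n$ in $\kappa\in\mathbb R^k$. Then there are $v\in\{0,\pm1\}^n$ with support $V$ of size $m$, and $g\in\{\pm1\}^N$, with the following property. For every $\kappa\in\mathbb R^k$ and every $\xi\in\{\pm1\}^N$ with $d_H(\xi,g)\le S^2m$, some $z\in[-1,1]^n$ satisfies*

$$z\cdot M(\kappa)\xi\le0,\qquad \|z-v\|_1\le120\,Sm,\qquad \sum_{i\in V}|z_i-v_i|\le\frac{410\,m\ln n}{S}. \tag{2}$$

The proof is in Appendix A. For a fixed matrix $M$, it projects a combination of $v$ and $-g$ onto the subspace $\{(M^\top z,z):z\in\mathbb R^n\}$. The contribution of $g$ makes $z\cdot M\xi$ negative by more than any small change of $\xi$ can repair. Concentration makes the failure probability exponentially small. Although $M(\kappa)$ is unbounded, the projectors are bounded, and only $n^{O(k)}$ of them are essentially different.

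Algorithm 1 turns $z$ into a Boolean example. We split $g=(g_0,g^1,\dots,g^T)$ with $g^t\in\{\pm1\}^n$.

---

**Algorithm 1** The adversary

**Parameters** $v$ and $g$ from Lemma 3

**for** $t=1$ to $T$ **do**

1. Put $\xi=(1,\xi^1,\dots,\xi^{t-1},g^t,\dots,g^T)$. Take $\kappa$ with $w^t=M(\kappa)\xi$, and take $z$ satisfying (2).
2. Choose $\epsilon\in\{\pm1\}$ with $\epsilon\sum_i(1-|z_i|)\,g_i^tw_i^t\le0$. Let $\zeta^0$ equal $v$ on $V$ and $\epsilon g^t$ outside $V$.
3. For each $I\in\{V,V^c\}$, flip the coordinates $i\in I$ of $\zeta^0$ with the largest positive values of $\zeta_i^0w_i^t$. Stop after $\lceil\sum_{i\in I}|z_i-v_i|\rceil$ flips, or when no positive value remains. Call the result $\zeta^t$.
4. If $w_0^t+w^t\cdot\zeta^t<\theta$, present $(\zeta^t,+1)$. Otherwise present $(-\zeta^t,-1)$. Record $\xi^t=\epsilon\zeta^t$.

---

**Proof of Theorem 2** We may assume $T\ge1$. Put $S=\lceil500\,T\ln n\rceil$. The assumption on $T$ gives $2LS^8\le n$, so $m=\lfloor n/(2S^4)\rfloor$ satisfies $m\ge LS^4$.

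*Reduction to literals.* The adversary uses only instances $(\tilde x,-\tilde x,1,\dots,1)$ with $\tilde x\in\{\pm1\}^{S^4m}$. This embedding can be absorbed into the fixed matrices $F_{l0}$, and each literal $\pm\tilde x_i$ is one of the original variables. So from now on we write $n$ for $S^4m$ and allow a literal as the target. We still have $S\ge500\,T\ln n$.

Take $M(\kappa)$ from Lemma 1. Its degree is less than $n$, and $N=nT+1$ lies between $n$ and $nS$. Since $k+2\le5LT^2$, we also have $12(k+2)S^2\ln n\le LS^4\le m$. So Lemma 3 applies.

*The algorithm is well defined.* Every instance presented is $\pm\xi^t$, as Lemma 1 requires. By (2), $\xi^t$ differs from $g^t$ in at most $m+120Sm+1\le122Sm$ coordinates. By induction, in step 1 we always have

$$d_H(\xi,g)\le1+122\,STm\le S^2m .$$

Hence $z$ exists.

*Every prediction is wrong.* Define $\bar\zeta_i=z_i+\epsilon(1-|z_i|)g_i^t\in[-1,1]$. By (2) and step 2,

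$$w^t\cdot\bar\zeta\le w^t\cdot z\le0 .$$

Write $\bar\zeta_i=(1-2\phi_i)\zeta_i^0$ with $\phi_i\in[0,1]$. We claim that $\phi_i\le|z_i-v_i|$. Outside $V$,

$$2\phi_i=\big|z_i-\epsilon|z_i|g^t_i\big|\le2|z_i| .$$

On $V$,

$$2\phi_i\le|z_i-v_i|+1-|z_i|\le2|z_i-v_i| .$$

Thus $\bar\zeta$ arises from $\zeta^0$ by fractional flips that respect both budgets of step 3. Within a given budget, flipping the largest positive terms lowers the inner product with $w^t$ the most. Therefore $w^t\cdot\zeta^t\le w^t\cdot\bar\zeta\le0$.

In the first case of step 4, the network predicts $-1$ on a positive example. In the second case,

$$w_0^t-w^t\cdot\zeta^t\ge w_0^t+w^t\cdot\zeta^t\ge\theta,$$

so it predicts $+1$ on a negative example.

*A target survives.* Each trial flips at most $410\,m\ln n/S+1\le411\,m\ln n/S$ coordinates of $V$. Over $T$ trials, this is fewer than $m$. Some $i\in V$ is never flipped, and then $y^t=v_ix_i^t$ for all $t$. ■

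The theorem carries over to regression.

**Corollary 4 (Squared loss)** *Under the assumptions of Theorem 2, the adversary can choose instances $x^t\in\{0,1\}^n$ and labels $y^t=x_i^t$ on which the total squared loss is at least $T/4$. This remains true if predictions are clipped to $[0,1]$.*

**Proof** The recoding $x\mapsto(1+x)/2$ can be absorbed into the fixed matrices. Apply Theorem 2 with $\theta=1/2$. A wrong prediction is at distance at least $1/2$ from its label. ■

On the same sequences, the reparameterized EGU update started at $w^1=\mathbf 1/n$ has total loss at most $3\ln n$ (Amid and Warmuth, 2020, Theorem 7).

Theorem 2 also shows that their network is nearly as small as possible. Suppose a linear network on an acyclic graph, without shared weights, makes at most $\mu$ mistakes under GD. It has at most one block per non-input node, so it needs more than $n/(600(\mu+1)\ln n)^8$ such nodes.

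## 4. The Reparameterization of Winnow as a Fully Connected Network

We now show that the dependence on $n/L$ is real. As in Winnow, training uses the hinge loss $[-y\hat y]_+$. All weights are updated, with one constant learning rate, whenever $y\hat y\le0$.

**Theorem 5 (Upper bound)** *Let $1\le J\le n$ and $L\ge4J+1$. There is a fully connected linear network of depth $L$ and width $O(n)$, with an initialization and a learning rate, on which online GD makes at most*

$$16\lceil n/J\rceil^2\ln^2(12J)$$

*mistakes on every sequence in $\{\pm1\}^n$ labeled by a single variable. For $J=n$, the bound can be improved to $2\ln(4n)$.*

Taking $J=\min\{n,\lfloor(L-1)/4\rfloor\}$ gives the upper bound in the introduction. We first embed dense blocks into fully connected layers.

**Lemma 6 (Freezing by rescaling)** *Fix a network with $K$ dense blocks, a learning rate $\eta$, an accuracy $\varepsilon>0$ and an integer $t_0$. For every $L\ge2K+1$, there is a fully connected linear network of depth $L$, with an initialization and a learning rate of its own, that has the following property. If both networks take the same sequence of at most $t_0$ steps in the directions $y\nabla\hat y(x)$, with $(x,y)\in\{\pm1\}^n\times\{\pm1\}$, then their outputs differ by at most $\varepsilon$ on $\{\pm1\}^n$.*

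**Proof** Let layer $2l-1$ compute $(h_0,\dots,h_{l-1},f_l)$, let layer $2l$ compute $(h_0,\dots,h_l)$, and let layer $2K+1$ compute $\hat y$. Append identity layers as needed, and give all unused edges weight zero. Write $U_{qp}$ for the weight from node $p$ to node $q$.

For $0<\delta<1$, assign a scale $d_p$ to every node. The nodes of $f_l$ in layer $2l-1$ get $1/\delta$, the nodes of $h_l$ in layer $2l$ get $\delta$, and all others get $1$. The weights $U_{qp}d_q/d_p$ compute the same function.

GD on these rescaled weights with rate $\eta\delta^4$ is equivalent to GD on $U_{qp}$ with rate $\eta\delta^4(d_p/d_q)^2$. This rate equals $\eta$ on the entries of the blocks $W_l$ and is at most $\eta\delta^2$ on all other edges. The outputs after at most $t_0$ steps are polynomials in the rates, and there are finitely many step sequences. So a small enough $\delta$ suffices. ■

We apply the lemma to the following network with $2J$ blocks. Split the variables into $J$ groups of size at most $d=\lceil n/J\rceil$, and let $x_{(j)}$ denote group $j$. For $d=1$, this is an untied, two-sided form of the reparameterized Winnow of Amid and Warmuth (2020).

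---

**Algorithm 2** Grouped reparameterized Winnow

**Initialize** $a_j=1$ and $c_j=0$ for $j=1,\dots,J$

**Predict** with $\hat y=\sum_ja_j\,(c_j\cdot x_{(j)})$

**Update** with $\zeta=yx$, simultaneously for all $j$:

$$a_j\leftarrow a_j+\eta\,c_j\cdot\zeta_{(j)},\qquad c_j\leftarrow c_j+\eta\,a_j\,\zeta_{(j)}$$

---

**Proof of Theorem 5** Put $\ell=\ln(12J)$, $\eta=1/(8d^2\ell)$, $t_0=\lfloor2\ell/\eta\rfloor$ and $\varepsilon=\eta d/4$. Then $\eta d\le1/4$ and $\eta^2d^2t_0\le1/4$.

Run the fully connected network of Lemma 6, and update Algorithm 2 on the same trials. Here subscripts $s,t$ count updates. Suppose that $t_0$ updates occur.

*The total weight grows slowly.* At each update, the output of Algorithm 2 satisfies $y\hat y\le\varepsilon$. Thus $\Phi=\sum_j(a_j^2+\|c_j\|^2)$ obeys $\Phi_{t+1}\le(1+\eta^2d)\Phi_t+4\eta\varepsilon$, and so

$$\Phi_t\le(J+1)(1+\eta^2d)^t\le3J\qquad(t\le t_0). \tag{3}$$

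*The target group grows quickly.* Let $(a_t,c_t)$ be the weights of the group containing the target, and let $e_t$ be the target's entry of $c_t$. Since $\zeta$ equals $1$ on the target, $e_t=\eta\sum_{s<t}a_s$. We show by induction that $a_t\ge(1+e_t)/2$ for $t\le t_0$. This is clear for $t=0$.

If it holds before $t$, then $\|c_s\|_\infty\le e_s\le e_t$ and $a_s\le1+\eta td\,e_t$ for $s\le t$. Update $s$ lowers $a^2-\|c\|^2$ by at most $\eta^2d\,a_s^2$. Hence

$$a_t^2\ \ge\ 1+e_t^2-\eta d\,e_t(1+\eta td\,e_t)\ \ge\ 1-\tfrac14e_t+\tfrac34e_t^2\ \ge\ \tfrac14(1+e_t)^2 .$$

Moreover $a_t\ge a_{t-1}-\eta d\,e_{t-1}>0$, which completes the induction.

It follows that $1+e_t\ge(1+\eta/2)^t$, and so $a_t\ge\frac12\exp(\eta t/3)$. With (3), this gives $t_0\le3\ell/(2\eta)$, a contradiction. So there are fewer than $t_0\le16d^2\ell^2$ updates, and every mistake causes an update.

For $J=n$, take instead $\eta=1/2$, $\varepsilon=1/8$ and $t_0=\lceil2\ln(4n)\rceil$. The first inequality of (3) gives $\Phi_t\le2n(5/4)^t$. The target group has $a_t+c_t=(3/2)^t$, so $\Phi_t\ge\frac12(9/4)^t$. Thus $(9/5)^t\le4n$, which fails at $t=t_0$. ■

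## 5. Open Problems

The exponents $1/8$ and $2$ of $n/L$ do not match, and the constants in the lower bound are large. At constant depth the Perceptron gives $O(n)$ mistakes, and we do not know whether any constant depth achieves $n^{1-\Omega(1)}$.

Theorem 2 uses an adaptive adversary on the whole Boolean cube. It says nothing about independent random instances or about the rows of a Hadamard matrix. Our argument lets the free parameters name a currently consistent variable, so the adversary must be able to react. A lower bound for one pass over random $\pm1$ instances would have to use how GD computes those parameters.

Finally, nonlinear activations, shared weights and entrywise preconditioners can all perform $n$ data-dependent multiplications per trial, so Lemma 1 does not apply to them. Which of these mechanisms give a logarithmic worst-case mistake bound from a standard initialization?

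## Appendix A. Proof of Lemma 3

We use four standard facts. The first three are in Boucheron et al. (2013).

- **Hoeffding.** For uniform $g\in\{\pm1\}^N$ and fixed $a$, we have $\Pr(a\cdot g>s\|a\|)\le e^{-s^2/2}$.
- **Bernstein.** Consider a sum of independent centered variables, each bounded by $K$ in absolute value, with total variance at most $\nu$. It exceeds $s$ in absolute value with probability at most $2\exp(-s^2/(2\nu+2Ks/3))$.
- **Blow-up.** Suppose a set has probability at least $1/2$ under a product measure on $s$ coordinates, and let $B\ge1$. Then a random point is within Hamming distance $2\sqrt{sB}$ of the set with probability at least $1-e^{-B}$. This follows from the bounded differences inequality.
- **Sign patterns** (Warren, 1968; Goldberg and Jerrum, 1995). If $s\ge k$, then $s$ real polynomials of degree at most $d$ in $k$ variables take at most $(8eds/k)^k$ sign patterns in $\{-1,0,1\}^s$.

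Put

$$\lambda=\ln n,\qquad p=S^{-4},\qquad D=S^2m,\qquad r=200D,\qquad \beta=4\sqrt p,\qquad B=12(k+2)\lambda .$$

By assumption, $B\le m/S^2$, $S\ge500$ and $r<n$.

Split the $n$ coordinates into $m$ blocks of size $S^4$. Draw $v$ by choosing, independently in each block, one uniform coordinate and a uniform sign for it. Then $\mathbb E\,vv^\top=pI$. Draw $g\in\{\pm1\}^N$ uniformly and independently of $v$.

### A.1. The projector of a matrix

For an $n\times N$ matrix $M$, let

$$P=(I+MM^\top)^{-1},\qquad A=I-P,\qquad R=PM,\qquad C=M^\top PM .$$

The orthogonal projector onto $\{(M^\top z,z):z\in\mathbb R^n\}$ is

$$\Pi(M)=\begin{pmatrix}C&R^\top\\ R&P\end{pmatrix}.$$

From $\Pi^2=\Pi$ we obtain

$$C^2+R^\top R=C,\qquad A^2+RR^\top=A. \tag{4}$$

In particular $0\preceq A\preceq I$ and $0\preceq C\preceq I$. Also $\operatorname{tr}C=\operatorname{tr}A$. We call $M$ *normalized* if $\operatorname{tr}A=r$.

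### A.2. A single normalized matrix

**Claim.** *Fix a normalized $M$. With probability at least $1-3e^{-B}$ over $(v,g)$, there is a point $(a,z)$ in the range of $\Pi(M)$ such that $\|(a,z)\|\le\sqrt n$, $z\in[-1,1]^n$,*

$$\|z-v\|_1\le116\,Sm,\qquad \sum_{i\in V}|z_i-v_i|\le401\lambda m/S,$$

*and $a\cdot\xi\le-60m$ for all $\xi\in\{\pm1\}^N$ with $d_H(\xi,g)\le D$.*

**Proof** Let $\tau_i=A_{ii}\in[0,1]$, so that $\sum_i\tau_i=r$. For a vector $v$, define $u=u(v)$ by

$$u_i=\begin{cases}(1-\sqrt{\tau_i})\,v_i&\text{if }\sqrt{\tau_i}\le1/(8\lambda),\\ 0&\text{otherwise.}\end{cases}$$

*Good planted vectors.* Call $v$ good if

$$u^\top Au\le6pr,\qquad \|u-v\|\le20\lambda\sqrt{pr},\qquad |(Au)_j|\le\tfrac12\sqrt{\tau_j}\ \text{ for all }j. \tag{5}$$

We have $\mathbb E\,u^\top Au\le pr$. Since $(u_i-v_i)^2\le64\lambda^2\tau_iv_i^2$, we also have $\mathbb E\|u-v\|^2\le64\lambda^2pr$. By Markov's inequality, each of the first two conditions fails with probability at most $1/6$.

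For the third condition, row $j$ of $A$ vanishes if $\tau_j=0$. Otherwise, $(Au)_j$ is a sum of $m$ independent centered terms, one for each block. Each term is at most $\sqrt{\tau_j}/(8\lambda)$ in absolute value, because $|A_{ji}|\le\sqrt{\tau_j\tau_i}$. By (4), the total variance is at most $p(A^2)_{jj}\le p\tau_j$. Bernstein's inequality bounds the failure probability for $j$ by

$$2\exp\Big(-\frac1{8p+1/(6\lambda)}\Big)\le2n^{-2}.$$

Hence $v$ is good with probability at least $1/2$.

*Good noise.* Call $g$ good if

$$r/2\le g^\top Cg\le3r/2,\qquad \beta\,|(Rg)_j|\le\tfrac12\sqrt{\tau_j}\ \text{ for all }j. \tag{6}$$

The quadratic form has mean $r$ and variance at most $2\operatorname{tr}C^2\le2r$. So the first condition fails with probability at most $8/r$. By (4), row $j$ of $R$ has squared norm at most $\tau_j$. By Hoeffding's inequality, the second condition fails for $j$ with probability at most $2e^{-1/(8\beta^2)}\le2n^{-2}$. Hence $g$ is good with probability at least $1/2$.

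*Passing to nearby good vectors.* Let $v'$ be a good vector that differs from $v$ in the fewest blocks. Let $g'$ be a good vector nearest to $g$. Break ties by fixed rules, and put $u'=u(v')$. With probability at least $1-3e^{-B}$, all three of the following hold:

$$\|v-v'\|_1\le4\sqrt{mB}\le4m/S,\qquad d_H(g,g')\le2\sqrt{NB}\le D,\qquad (R^\top u')\cdot g\le\sqrt{2B}\,\|R^\top u'\| .$$

The first two follow from the blow-up inequality and $N\le S^5m$. The third is Hoeffding's inequality, since $u'$ is independent of $g$. On this event, define

$$(a,z)=\Pi(M)\,(-\beta g',\,u'),\qquad\text{that is,}\qquad a=R^\top u'-\beta Cg',\qquad z=u'-Au'-\beta Rg' .$$

*Size.* We have $\|(a,z)\|^2\le\beta^2N+m\le17Sm\le n$. By (5) and (6), $|z_j|\le|u_j'|+\sqrt{\tau_j}\le1$ for every $j$.

*Distance to $v$.* By (4), (5) and (6),

$$\|z-u'\|\le\sqrt{6pr}+\beta\sqrt{3r/2}\le8\sqrt{pr},\qquad\text{where }\sqrt{pr}=\sqrt{200m}/S .$$

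Therefore

$$\|z-v\|_1\le8\sqrt{npr}+\|u'\|_1+\|v\|_1\le116\,Sm,$$

$$\sum_{i\in V}|z_i-v_i|\le\sqrt m\,(8+20\lambda)\sqrt{pr}+4m/S\le401\lambda m/S .$$

*The inner product.* Let $d_H(\xi,g)\le D$. Then $\|\xi-g\|\le2\sqrt D$ and $\|\xi-g'\|\le\sqrt{8D}$. By (4), (5) and (6), $\|R^\top u'\|^2\le6pr$ and $\|Cg'\|^2\le3r/2$. Using $B\le D$ and $r=200D$, we get

$$(R^\top u')\cdot\xi\le\sqrt{6pr}\,\big(\sqrt{2B}+2\sqrt D\big)\le0.7\sqrt p\,r,$$

$$(Cg')\cdot\xi\ge r/2-\sqrt{12rD}\ge r/4 .$$

Hence $a\cdot\xi\le0.7\sqrt p\,r-\beta r/4=-0.3\sqrt p\,r=-60m$. ■

### A.3. All parameters at once

Let $E=[\,I_n\ \ 0\,]$, an $n\times N$ matrix, and enlarge the family to

$$\widetilde M(\kappa,\delta,s)=s\,\big(M(\kappa)+\delta E\big).$$

This family has $k+2$ parameters and degree at most $n$. The entries of $\Pi(\widetilde M)$ lie in $[-1,1]$. They are ratios of polynomials of degree at most $2n^2$, with the positive common denominator $\det(I+\widetilde M\widetilde M^\top)$.

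*Finitely many classes.* Compare every entry with every multiple of $n^{-4}$ in $[-1,1]$, and group the parameter vectors by the outcomes. Since $N+n\le n^2$, the outcomes are the signs of at most $3n^8$ polynomials of degree at most $2n^2$. So the number of classes is at most

$$(48e\,n^{10})^{k+2}\le n^{11(k+2)} .$$

Two projectors from the same class differ by at most $n^{-4}$ in each entry, and hence by at most $n^{-2}$ in operator norm.

From each class that contains a normalized matrix, choose one such matrix as its representative. Since $3e^{-B}n^{11(k+2)}<1$, there is a pair $(v,g)$ for which the Claim holds for all representatives. Fix this pair.

*Any normalized member.* Let $\widetilde M$ be any normalized member of the family, and let $(a,z)$ be the point that the Claim provides for its representative. Put

$$(a^*,z^*)=\Pi(\widetilde M)(a,z).$$

Then $a^*=\widetilde M^\top z^*$ and $\|(a^*,z^*)-(a,z)\|\le n^{-3/2}$. For every $\xi$ with $d_H(\xi,g)\le D$, it follows that

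$$z^*\cdot\widetilde M\xi=a^*\cdot\xi\le-60m+n^{-3/2}\sqrt N<0 .$$

The vector $z^*/(1+1/n)$ lies in $[-1,1]^n$ and is within $\ell_1$-distance $2$ of $z$. Since $m\ge S$, it satisfies all three conditions of (2), with $\widetilde M$ in place of $M(\kappa)$.

*The original family.* Fix $\kappa$ and $\xi$ as in the lemma. For all but finitely many $\delta$, the matrix $M(\kappa)+\delta E$ has rank $n$. For such $\delta$, the trace of $A$ increases continuously from $0$ to $n$ as $s$ runs over $(0,\infty)$. Since $r<n$, some $s>0$ makes $\widetilde M(\kappa,\delta,s)$ normalized.

We thus obtain $z_\delta\in[-1,1]^n$ that satisfies both distance bounds of (2) and

$$z_\delta\cdot(M(\kappa)+\delta E)\,\xi\le0 .$$

Any limit point of $z_\delta$ as $\delta\to0$ satisfies (2). ■
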